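# On the stability of exact robust optimal trusses under uncertainty in locations of nodes

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks whether a pin-supported truss that minimizes the worst-case compliance under uncertain node locations has to be stable, i.e., kinematically determinate. Stability is known for a conservative semidefinite approximation of this problem. For the exact problem, we show that the answer depends on the dimension. In the plane, if all free nodes are uncertain, every optimal truss is stable at almost every realization of the node locations. The nominal location can be an exception when the ground structure is itself unstable there, and it is coNP-hard to decide whether a planar ground structure tolerates any positive level of uncertainty. In space, there are fully connected ground structures whose optimal trusses are finite mechanisms with arbitrarily many degrees of freedom, for an open set of nominal locations and all sufficiently small levels of uncertainty. In both dimensions, uncertainty in all nodes, including the supports, forces the loaded nodes to be immobile.

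**Keywords** Robust optimization · Topology optimization · Geometric uncertainty · Kinematic determinacy · Rigidity

## 1 Introduction

A truss optimized for one load and one geometry is often a mechanism. It balances the load only because its nodes are exactly aligned, and a small manufacturing error destroys the balance. It is therefore natural to expect that a truss designed against such errors will be stable. This paper examines how far that expectation is correct.

Several design methods obtain stability from uncertainty. Ben-Tal and Nemirovski (1997) applied uncertain loads to a prescribed set of nodes and formulated a semidefinite programming (SDP) problem. Yonekura and Kanno (2010) and Kanno (2018) let that set depend on the design. In these methods, stability is built into the load model. Guest and Igusa (2008) kept the load fixed, made the node locations random, and observed that braces appear; see also Jalalpour et al. (2011).

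The work closest to ours is that of Hashimoto and Kanno (2015). They posed the minimization of the worst-case compliance over an ellipsoid of node locations, called (RTO), and constructed a safe SDP approximation, called (ARTO). They proved that the optimal truss of (ARTO) is stable, both in the plane and in space. Their proof uses the multipliers introduced by the approximation, so it does not apply to (RTO). Is stability a consequence of robustness, or of the approximation? To our knowledge, this question has not been raised.

Rigidity theory treats related questions. The theorem of Laman (1970) implies that, if a generic planar framework fixes the distance between two nodes, then those nodes lie in a rigid subframework. This fails in space (Tay 1993; Cheng et al. 2013). These results concern a pair of opposite forces that turns with the two nodes. In (RTO), the load is arbitrary and stays fixed as the nodes move, and a small perturbation of a flexible framework can change whether such a load is carried (Millar et al. 2025). Moreover, the flexible examples do not tell us whether a mechanism can be *optimal* when every pair of nodes may be joined by a member.

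We prove four results for trusses with pin supports.

- If all nodes are uncertain, a robust truss carries *every* load applied at the loaded nodes. The resulting compliance bound is independent of the design (Theorem 1).
- In the plane, if all free nodes are uncertain, every optimal solution of (RTO) is stable at almost every point of the uncertainty set. For almost every nominal geometry, it is stable at that geometry under any ellipsoidal uncertainty, including none (Theorem 2).
- At special planar geometries, robust trusses can exist although all of them are unstable. Deciding whether (RTO) is feasible for some positive level of uncertainty is coNP-hard (Theorem 3).
- In space, there are fully connected ground structures on which every optimal solution of (RTO) is a finite mechanism, for an open set of nominal geometries and all small levels of uncertainty (Theorem 4).

Section 2 states the problem. Section 3 proves the two positive results. Sections 4 and 5 treat special planar geometries and spatial trusses, respectively, and Section 6 concludes. Two standard facts are recorded in the Appendix.

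We write $x\cdot y$ for the inner product and $\|x\|$ for the Euclidean norm. The identity matrix is $I$, and $R$ is the counterclockwise rotation of the plane by a right angle. If $x=(x_v)$ assigns a value to each node and $i=(v,v')$ is a pair of nodes, then $\Delta_i x=x_v-x_{v'}$.

## 2 Fundamentals of robust compliance optimization

Section 2.1 defines compliance and stability. Section 2.2 recalls the robust problem and the known stability theorem.

### 2.1 Compliance and stability

Consider a ground structure in $\mathbb R^d$, $d\in\{2,3\}$, with member set $\mathcal E$. Each node is either free or pin-supported. The ground structure is *fully connected* if every pair of nodes is a member. The node locations form the vector $x=(x_v)$, and member $i$ has length $l_i(x)=\|\Delta_i x\|$.

Let $\mathcal U$ be the space of displacements $u=(u_v)$ that vanish at the supports. Loads are also regarded as elements of $\mathcal U$. Define $b_i(x)\in\mathcal U$, which is linear in $x$, by

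$$b_i(x)\cdot u=\Delta_i x\cdot\Delta_i u\qquad(u\in\mathcal U).$$

The *strain* of a pair $i$ is $\Delta_i x\cdot\Delta_i u/l_i(x)^2$. For cross-sectional areas $a\ge0$ and Young's modulus $E$, the stiffness matrix and the compliance under a load $g$ are

$$K(a;x)=\sum_{i\in\mathcal E}\frac{Ea_i}{l_i(x)^3}\,b_i(x)b_i(x)^\top,\qquad 
\pi(a;x,g)=\sup_{u\in\mathcal U}\{2g\cdot u-u\cdot K(a;x)u\}.\tag{1}$$

The design load is $f\ne0$, and we abbreviate $\pi(a;x,f)$ to $\pi(a;x)$. Node $v$ is *loaded* if $f_v\neq0$.

The truss $a$ consists of the members in $\mathcal E(a)=\{i:a_i>0\}$ and their end nodes. It *carries* $g$ at $x$ if

$$\sum_{i\in\mathcal E(a)}\omega_i b_i(x)=g$$

for some force densities $\omega_i$. A *mechanism* at $x$ is a displacement of its nodes such that $b_i(x)\cdot u=0$ for all $i\in\mathcal E(a)$. We extend mechanisms by zero to the unused nodes. The truss is *stable* at $x$ if its only mechanism is zero. Buckling is not considered.

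### 2.2 The robust problem

Given a nominal location $\tilde x$, a matrix $A$ of operator norm one and a level $r\ge0$, put

$$\mathcal X_r=\{\tilde x+A\zeta:\|\zeta\|\le r\},\qquad \varphi_r(a)=\sup_{x\in\mathcal X_r}\pi(a;x).$$

We assume that the nominal nodes are distinct and that no member has zero length in $\mathcal X_r$. The choice $A=I$ makes all nodes uncertain. The problem is

$$\text{(RTO)}:\qquad\text{Minimize }\ \varphi_r(a)\quad\text{subject to }\ \sum_{i\in\mathcal E}l_i(\tilde x)a_i\le V_{\rm u},\quad a\ge0.$$

We call $a$ *robust* if $\varphi_r(a)<\infty$, and we call (RTO) *feasible* if a robust truss exists. We speak of optimal solutions only in that case. They exist and use the whole volume, by Lemma 7 in the Appendix.

Theorems 1 and 3 of Hashimoto and Kanno (2015) state, in particular, that for $A=I$ and $r>0$ an optimal truss of (ARTO) is robust and is stable at $\tilde x$. We use this fact only for comparison.

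## 3 Stability implied by robustness

Section 3.1 treats the loaded nodes of any robust truss. Section 3.2 treats all nodes of an optimal planar truss.

### 3.1 Loaded nodes

We use the classical projective invariance of statics; see Izmestiev (2009). It converts a change of geometry into a change of load, without any approximation.

**Lemma 1** *Let $N\in\mathbb R^{d\times d}$ be nonsingular, and let $c\in\mathbb R^d$ satisfy $h_v:=1+c\cdot x_v>0$ at every node. Put $x'_v=N^{-1}x_v/h_v$. If $\omega'$ carries $f$ at $x'$, then the force densities $\omega_i=\omega'_i/(h_vh_{v'})$, $i=(v,v')$, carry at $x$ the load*

$$g_v=\frac1{h_v}(I+x_vc^\top)Nf_v.$$

*Proof* For $i=(v,v')$, direct calculation gives

$$N(x'_v-x'_{v'})=\frac{(h_vI-x_vc^\top)(x_v-x_{v'})}{h_vh_{v'}}.$$

Multiply by $\omega'_i$ and sum over the members at a free node $v$. The result is $Nf_v=(h_vI-x_vc^\top)g_v$, where $g$ is the load carried by $\omega$. Finally, $(I+x_vc^\top)(h_vI-x_vc^\top)=h_vI$. □

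**Theorem 1** *Let $A=I$, and suppose that $k$ nodes are loaded. There are constants $C,r_0>0$, depending only on $\tilde x$ and $f$, such that*

$$\pi(a;\tilde x,g)\le C\,r^{-2k}\,\|g\|^2\,\varphi_r(a)$$

*for every $r\in(0,r_0]$, every robust $a$ and every load $g$ applied at the loaded nodes. In particular, if a truss is robust for some $r>0$, each of its mechanisms at $\tilde x$ vanishes at all loaded nodes.*

*Proof* Write $|g|_a=\pi(a;\tilde x,g)^{1/2}$ and $w=\varphi_r(a)$. By Lemma 7, $|\cdot|_a$ is a norm on the space of carried loads.

Choose $e\in\mathbb R^d$ with $e\cdot f_v\ne0$ at every loaded node. Choose $c_0\neq0$ such that the numbers $\alpha_v=c_0\cdot\tilde x_v$ are distinct, and let $n$ be a unit vector orthogonal to $c_0$. Apply Lemma 1 at $\tilde x$ with

$$c=\tau c_0,\quad \tau\in\{0,\rho,\dots,(k-1)\rho\},\qquad N\in\{I,\ I+\rho\,ne^\top\}.$$

Here $\rho$ is a small fixed multiple of $r$. For small $r$, all the resulting $x'$ belong to $\mathcal X_r$. The numbers $h_v$ and the ratios of the lengths at $x'$ and $\tilde x$ are then close to one. Hence Lemma 7(i) shows that each resulting load has norm at most $2\sqrt w$.

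Subtract the loads for the two choices of $N$ and divide by $\rho$. Since $c\cdot n=0$, we obtain

$$g_v(\tau)=\frac{e\cdot f_v}{1+\tau\alpha_v}\,n,\qquad |g(\tau)|_a\le\frac{4\sqrt w}{\rho}.$$

For $j=0,\dots,k-1$, the divided difference of $g$ at $0,\rho,\dots,j\rho$ therefore has norm $O(\rho^{-j-1})\sqrt w$. Its value at node $v$ is

$$\frac{(e\cdot f_v)(-\alpha_v)^j}{\prod_{s=0}^{j}(1+s\rho\alpha_v)}\,n.$$

As $\rho\to0$, the $k\times k$ matrix of these coefficients tends to a nonsingular, scaled Vandermonde matrix. Thus the force $n$ at any single loaded node has norm $O(r^{-k})\sqrt w$.

Two nonparallel choices of $c_0$ provide vectors $n$ that span $\mathbb R^d$, which proves the bound. The last assertion follows because robustness persists when $r$ decreases, and mechanisms are orthogonal to carried loads. □

*Remark 1* If $A=I$, $r>0$ and every free node of a robust truss is loaded, then the truss is stable at $\tilde x$. The uncertainty of the supports cannot be omitted from Theorem 1. In space, join a node to two exactly located supports, off the line through them, and load it parallel to that line. The load is carried at all nearby locations, although the node can swing.

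### 3.2 Planar trusses

Let $d=2$, and define the affine space $\mathcal A=\tilde x+\operatorname{range}A+\mathcal U$. Consider the matrix with columns $b_i(x)$, $i\in\mathcal E$, and $f$. We call $x\in\mathcal A$ *regular* if every minor of this matrix that vanishes at $x$ vanishes identically on $\mathcal A$.

The points that are not regular form the zero set of a nonzero polynomial on $\mathcal A$. Any given set of columns has the same rank at all regular points.

A planar mechanism $u$ gives each member of the truss an angular velocity $\theta_i$, defined by $\Delta_iu=\theta_iR\Delta_ix$. The next lemma combines two devices of rigidity theory: differentiation of equilibrium at a generic point (cf. Connelly 2005), and the quarter turn used in parallel redrawing (see Whiteley 1996).

**Lemma 2** *Suppose that truss $a$ carries $f$ at a regular point $x\in\mathcal X_r$. Let $u$ be a mechanism at $x$, with angular velocities $\theta_i$. Then, for any $\omega$ and $\tau\in\mathbb R$,*

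$$\sum_{i\in\mathcal E(a)}\omega_ib_i(x)=\tau f\quad\Longrightarrow\quad\sum_{i\in\mathcal E(a)}\theta_i\omega_ib_i(x)=0.\tag{2}$$

*Proof* Fix $y\in\mathcal U$ and write $Ry=(Ry_v)$. For small $|t|$, the point $x+tRy$ is regular. The matrix with columns $b_i(x+tRy)$, $i\in\mathcal E(a)$, and $f$ therefore has constant rank. Hence $(\omega,\tau)$ extends to a differentiable solution of

$$\sum_i\omega_i(t)\,b_i(x+tRy)=\tau(t)f.$$

Differentiate at $t=0$ and take the inner product with $u$. We have $b_i(x)\cdot u=0$, and $f\cdot u=0$ because $f$ is carried. What remains is

$$0=\sum_i\omega_i\,R\Delta_iy\cdot\Delta_iu=\sum_i\theta_i\omega_i\,b_i(x)\cdot y.$$

Since $y$ is arbitrary, (2) follows. □

**Theorem 2** *Let $d=2$ and $r\ge0$. Every optimal solution of (RTO) is stable at every regular point of $\mathcal X_r$. In particular:*

1. *If $r>0$ and all free nodes are uncertain, i.e., $\mathcal U\subseteq\operatorname{range}A$, then every optimal solution is stable at almost every point of $\mathcal X_r$.*
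2. *Fix the members, the set of supported nodes and $f$. For almost every $\tilde x$, every optimal solution is stable at $\tilde x$, whatever $A$ and $r\ge0$ are.*

*Proof* Let $a$ be optimal, let $x\in\mathcal X_r$ be regular, and let $u$ be a mechanism at $x$. Put $\mathcal R=\{i\in\mathcal E(a):\theta_i\ne0\}$. We show that the members of $\mathcal R$ can be removed without loss.

Suppose that $(\omega,\tau)$ satisfies the left side of (2). Repeated use of Lemma 2 gives $\sum_iP(\theta_i)\omega_ib_i(x)=0$ for every polynomial $P$ with $P(0)=0$. Choose $P$ equal to one at all nonzero $\theta_i$. Then $\sum_{i\in\mathcal R}\omega_ib_i(x)=0$. This means that

$$\operatorname{span}\{b_i(x):i\in\mathcal R\}\ \cap\ \operatorname{span}\bigl(\{b_i(x):i\in\mathcal E(a)\setminus\mathcal R\}\cup\{f\}\bigr)=\{0\}.\tag{3}$$

Condition (3) is a relation among the ranks of three sets of columns. It therefore holds at every regular point.

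Let $a'$ be obtained from $a$ by deleting $\mathcal R$. At a regular point $x'\in\mathcal X_r$, any force densities that carry $f$ still do so after their entries in $\mathcal R$ are set to zero, by (3). Lemma 7(i) gives

$$\pi(a';x')\le\pi(a;x')\le\varphi_r(a).$$

Regular points are dense in $\mathcal X_r$, since a segment starting at $x$ contains only finitely many points that are not regular. Lower semicontinuity now yields $\varphi_r(a')\le\varphi_r(a)$.

If $\mathcal R$ were nonempty, scaling $a'$ up to volume $V_{\rm u}$ would give a strictly better design. Hence $\mathcal R=\emptyset$, and every mechanism is constant on each connected component of the truss. A component without a support would admit a rotation, which is not constant. Thus each component has a support, and $u=0$.

In assertion 1, $\mathcal X_r$ has nonempty interior in $\mathcal A$, so almost all of its points are regular. For assertion 2, take $\tilde x$ outside the zero sets of all minors that are nonzero polynomials in the coordinates of all nodes. Such a point is regular for every $A$. □

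*Remark 2* Assertion 2 includes $r=0$. Thus the familiar unstable solutions of conventional planar compliance optimization occur only for node locations in a set of measure zero. Regular grids can lie in that set.

## 4 Planar trusses at special locations of nodes

This section shows that "almost every" cannot be replaced by "every" in Theorem 2. Throughout, $d=2$ and $A=I$.

We encode the NP-complete partition problem (Karp 1972): given positive integers $n_1,\dots,n_k$, are there signs $s_j\in\{-1,1\}$ with $\sum_js_jn_j=0$? Its use for collinear frameworks goes back to Saxe (1979), who considered realization of prescribed lengths. Robust nonsingularity of a general matrix is also known to be hard to check (Poljak and Rohn 1993). There the level of uncertainty is prescribed, whereas here it may be arbitrarily small.

### 4.1 The ground structure

Put $t_{-1}=-1$ and $t_j=j/(k+1)$ for $0\le j\le k+1$. Put $c_j=n_j/t_j$ for $1\le j\le k$, and $c_0=-\sum_{j=1}^kc_j$. The structure resembles a suspension bridge and has three parts.

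- *Deck.* There is a support $v_{\rm L}$ at $(-1,0)$, a free node $v_{\rm R}$ at $(1,0)$, and free nodes $v_j$ at $(t_j,0)$ for $0\le j\le k$. Each $v_j$ is joined to $v_{\rm L}$ and $v_{\rm R}$. Also, $v_0$ is joined to every other $v_j$. These members overlap.
- *Chord.* Nodes $v'_j$, $-1\le j\le k+1$, lie at $(t_j,h_j)$ and are joined consecutively. The two end nodes are supports. The positive rational heights $h_j$ are chosen so that the slope decreases by $c_j$ at $v'_j$, for $0\le j\le k$.
- *Hangers.* The vertical members are $(v_j,v'_j)$ for $0\le j\le k$, and $(v_{\rm R},v'_{k+1})$.

The load is the force $(1,0)$ at $v_{\rm R}$. Suitable heights are obtained in polynomial time by starting with slope zero and then translating the chord upward.

**Lemma 3** *The mechanisms of the whole ground structure at $\tilde x$ correspond bijectively to the vectors $(m_0,\dots,m_k)$ with*

$$\sum_{j=1}^kc_j(m_j-m_0)=0.\tag{4}$$

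*The corresponding mechanism moves $v_j$ by $(0,m_j)$ and fixes $v_{\rm R}$.*

*Proof* The deck members require precisely that all deck nodes have zero horizontal displacement. The hangers require that $v_{\rm R}$ has zero vertical displacement and that $v'_j$ has the same vertical displacement $m_j$ as $v_j$.

Put $m_{-1}=m_{k+1}=0$, and let $\beta_j$ be the slope of $(v'_{j-1},v'_j)$. Along this member, the horizontal displacement must change by $-\beta_j(m_j-m_{j-1})$. These changes determine the motion of the chord, and their sum must vanish. Summation by parts gives $\sum_{j=0}^kc_jm_j=0$, which is (4). □

### 4.2 Robustness without stability

**Lemma 4** *If the partition problem has a solution, no truss on this ground structure is robust for any $r>0$. Otherwise, the truss with all areas equal to one is robust for all sufficiently small $r$.*

*Proof* Suppose that $\sum_js_jn_j=0$, and put $s_0=1$. The numbers $m_j=1+s_jt_j$ satisfy (4). Let $\bar u$ be the corresponding mechanism. Define

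$$u_{v_{\rm R}}=(1,0),\qquad u_{v_j}=\Bigl(\frac{1-t_j}2,\,0\Bigr),\qquad \zeta_{v_j}=\Bigl(0,\,-\frac{1-s_jt_j}2\Bigr)\qquad(0\le j\le k),$$

with all other entries of $u$ and $\zeta$ equal to zero. Every member satisfies

$$\Delta_i\tilde x\cdot\Delta_iu+\Delta_i\zeta\cdot\Delta_i\bar u=0.$$

Indeed, the two terms are $\pm(1-t_j^2)/2$ for $(v_{\rm L},v_j)$ and $(v_{\rm R},v_j)$. They are $\mp t_j^2/2$ for $(v_0,v_j)$, and both vanish for the other members.

Also $\Delta_i\zeta\cdot\Delta_iu=0$. Hence, for $\varepsilon>0$, the displacement $u+\bar u/\varepsilon$ is a mechanism of the whole ground structure at $\tilde x+\varepsilon\zeta$. Its inner product with $f$ is one, so $f$ is not carried there. This proves the first assertion.

Now suppose that the partition problem has no solution and that the second assertion fails. Then there are $x^\nu\to\tilde x$ whose compliances tend to infinity, infinite values being allowed. By (1), after normalization there are $u^\nu\in\mathcal U$ with

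$$f\cdot u^\nu=1,\qquad b_i(x^\nu)\cdot u^\nu\to0\quad(i\in\mathcal E).\tag{5}$$

The hanger at $v_{\rm R}$ gives $u^\nu_{v_{\rm R}}\to(1,0)$. A bounded subsequence of $u^\nu$ would therefore contradict Lemma 3. Passing to a subsequence, we may assume that $u^\nu/\|u^\nu\|$ tends to a nonzero mechanism at $\tilde x$, with parameters $m_0,\dots,m_k$.

If $m_j\in\{(1+t_j)m_0,(1-t_j)m_0\}$ for every $j\ge1$, then $m_0\neq0$ and (4) gives a partition. So fix $j\ge1$ for which $m_j$ takes neither value.

Form a $3\times4$ matrix with columns indexed by $v_{\rm L},v_{\rm R},v_0,v_j$. Its rows consist of ones, the horizontal coordinates of $x^\nu$, and the vertical components of $u^\nu/\|u^\nu\|$. It tends to

$$\begin{bmatrix}1&1&1&1\\-1&1&0&t_j\\0&0&m_0&m_j\end{bmatrix}.$$

Let $\lambda^\nu$ be the null vector formed by its signed maximal minors. This vector converges. Up to sign, the limits of its first two entries are $m_j-(1-t_j)m_0$ and $m_j-(1+t_j)m_0$, both of which are nonzero.

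By construction, $\sum_v\lambda^\nu_v=0$, the vector $\sum_v\lambda^\nu_vx^\nu_v$ is vertical, and $\sum_v\lambda^\nu_vu^\nu_v$ is horizontal. Lemma 8 in the Appendix gives

$$\sum_{i=(v,v')}\lambda^\nu_v\lambda^\nu_{v'}\,\Delta_ix^\nu\cdot\Delta_iu^\nu=0,$$

where the sum is over the six pairs of the four nodes. Five pairs are members, and their terms tend to zero by (5). For the remaining pair $(v_{\rm L},v_{\rm R})$, the inner product tends to $2$, so its term has a nonzero limit. This is a contradiction. □

**Theorem 3** *Consider planar ground structures with rational nominal coordinates, one point load and $A=I$, allowing overlapping members.*

1. *There is an instance with 8 nodes and 11 members such that (RTO) is feasible for all sufficiently small $r>0$, while every robust truss is unstable at $\tilde x$.*
2. *It is coNP-hard to decide whether (RTO) is feasible for some $r>0$.*

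*Proof* Assertion 2 follows from Lemma 4.

For assertion 1, take $k=1$, $n_1=1$ and chord heights $1,1,2,2$. There is no partition, so (RTO) is feasible for small $r$. Any truss that carries $f$ at $\tilde x$ contains a member $(v_{\rm R},v_j)$, because the only other member at $v_{\rm R}$ is vertical. The mechanism with $m_0=m_1=1$ moves $v_j$, so that truss is unstable. □

*Remark 3* In the instance of assertion 1, (ARTO) has no optimal solution for any $r>0$, since such a solution would be both robust and stable at $\tilde x$.

## 5 Spatial trusses

This section constructs optimal mechanisms on fully connected ground structures. Section 5.1 gives a condition under which small uncertainty leaves the optimal topology unchanged. Section 5.2 constructs a chain of flat tetrahedra, and Section 5.3 turns it into a truss satisfying that condition.

### 5.1 Persistence of the optimal topology

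Condition (ii) below is a strict form of the classical optimality criterion of Michell (1904). Condition (i) lets us pass to the robust problem.

**Lemma 5** *Suppose that $\mathcal G\subseteq\mathcal E$ and $u^*\in\mathcal U$ have the following properties.*

*(i) The vectors $b_i(\tilde x)$, $i\in\mathcal G$, are linearly independent, and $\mathcal G$ carries $f$ at all $x$ near $\tilde x$.*

*(ii) In $f=\sum_{i\in\mathcal G}\omega_ib_i(\tilde x)$, every $\omega_i$ is nonzero. At $\tilde x$, the strain of $u^*$ equals $\operatorname{sgn}\omega_i$ on $\mathcal G$ and has absolute value less than one on $\mathcal E\setminus\mathcal G$.*

*Then, for every $A$ and all sufficiently small $r\ge0$, (RTO) is feasible and every optimal solution has $\mathcal E(a)=\mathcal G$. The same holds for every nominal location sufficiently close to $\tilde x$.*

*Proof* By scaling, assume $E=V_{\rm u}=1$. Use the member volumes $\xi_i=l_i(\tilde x)a_i$, with $\sum_i\xi_i=1$, as variables. Put

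$$g_i(x)=\frac{b_i(x)}{\sqrt{l_i(x)^3\,l_i(\tilde x)}}.$$

Then $K=\sum_i\xi_ig_ig_i^\top$, and $g_i(\tilde x)\cdot u$ is the nominal strain. By (i), $f=\sum_{i\in\mathcal G}t_i(x)g_i(x)$ with unique continuous coefficients near $\tilde x$. Put $\tau=\sum_i|t_i(\tilde x)|=f\cdot u^*$.

Substituting $\tau u^*$ into (1) gives $\pi(\xi;\tilde x)\ge\tau^2$, strictly so unless $\xi$ is supported on $\mathcal G$. If it is supported there, then $\pi(\xi;x)=\sum_{i\in\mathcal G}t_i(x)^2/\xi_i$. The Cauchy–Schwarz inequality shows that the unique nominal optimum is $\xi_i^*=|t_i(\tilde x)|/\tau$ on $\mathcal G$, with value $\tau^2$.

Moreover, $\varphi_r(\xi^*)\to\tau^2$ as $r\to0$. By compactness and lower semicontinuity, all optimal solutions of (RTO) tend to $\xi^*$. In particular, they contain $\mathcal G$ when $r$ is small.

Let $\xi$ be such a solution. For $x\in\mathcal X_r$, let $u(x)$ be the displacement closest to $\tau u^*$ that satisfies

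$$g_i(x)\cdot u(x)=t_i(x)/\xi_i\qquad(i\in\mathcal G).$$

By independence, $u(x)\to\tau u^*$ uniformly as $r\to0$. Hence there is a constant $\beta<\tau^2$ such that, for small $r$, we have $(g_i(x)\cdot u(x))^2\le\beta$ for all $i\notin\mathcal G$.

Put $\theta=\sum_{i\notin\mathcal G}\xi_i$. Let $\xi'$ be the restriction of $\xi$ to $\mathcal G$, divided by $1-\theta$. Substituting $u(x)$ into (1) gives

$$\pi(\xi;x)\ge\sum_{i\in\mathcal G}\frac{t_i(x)^2}{\xi_i}-\theta\beta=\frac{\pi(\xi';x)}{1-\theta}-\theta\beta.$$

Take suprema and use $\varphi_r(\xi')\ge\tau^2$. We obtain $\varphi_r(\xi)\ge\varphi_r(\xi')+\theta(\tau^2-\beta)$, so optimality forces $\theta=0$.

Finally, independence allows a small correction of $u^*$ that preserves (ii) when $\tilde x$ is perturbed. Condition (i) is also preserved. □

### 5.2 A chain of flat tetrahedra

Consider nodes $v_0$ and $v_j,v'_j,v''_j$ for $1\le j\le k$, and put $\mathcal T_j=\{v_{j-1},v_j,v'_j,v''_j\}$. Give each node data

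$$(y,z,p,q)\in\mathbb R^2\times\mathbb R\times\mathbb R^2\times\mathbb R.$$

Here $y$ and $z$ will describe its position in plan and its scaled height. Likewise, $p$ and $q$ will describe its horizontal and scaled vertical displacements. The *flat strain* of a pair $i$ is

$$\varepsilon_i=\frac{\Delta_iy\cdot\Delta_ip+\Delta_iz\,\Delta_iq}{\|\Delta_iy\|^2}.$$

**Lemma 6** *For every $k\ge0$ there are data with distinct points $y_v$, and signs $\sigma_1,\dots,\sigma_k$, such that:*

*(a) For each $j\ge1$, the point $y_{v_{j-1}}$ is the centroid of the nondegenerate triangle $y_{v_j}y_{v'_j}y_{v''_j}$. The number $3z_{v_{j-1}}-z_{v_j}-z_{v'_j}-z_{v''_j}$ is nonzero and has sign $\sigma_j$.*

*(b) The flat strain is $\sigma_j$ on the three pairs in $\mathcal T_j$ containing $v_{j-1}$, and $-\sigma_j$ on the other three. It has absolute value less than one on every pair contained in no $\mathcal T_j$.*

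*(c) We have $q=0$ at all $v'_j,v''_j$, and $q<0$ at all $v_j$.*

*(d) For every $v\neq v_k$, we have $z_v>z_{v_k}$, and $Y=y_v-y_{v_k}$ satisfies $Y_1>|Y_2|$.*

*(e) The first coordinate of $y_v-y_{v_0}$ attains its largest absolute value only at $v_k$. If $k\ge2$, then $y_{v_{k-2}},y_{v_{k-1}},y_{v_k}$ are not collinear.*

*Proof* For $k=0$, give $v_0$ the data $(0,0,0,-1)$.

Suppose that the chain for $k-1$ has been constructed. Translate $y,z,p$ so that they vanish at $v_{k-1}$. For small $\eta>0$, replace the data $(Y,Z,P,Q)$ of each old node by

$$(y,z,p,q)=\bigl(\eta^3RY,\ -\eta Z,\ \eta^2Y-\eta^3RP,\ \eta^5Q\bigr).\tag{6}$$

This multiplies the numerator of every flat strain by $-\eta^6$ and its denominator by $\eta^6$. Thus (a)–(c) persist for the old nodes, with all signs $\sigma_j$ reversed.

Node $v_{k-1}$ now has data $(0,0,0,-\gamma)$, where $\gamma>0$ and $\gamma=O(\eta^5)$. Add the following three nodes and set $\sigma_k=1$.

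| Node | $y$ | $z$ | $p$ | $q$ |
|---|---|---|---|---|
| $v_k$ | $(-2,0)$ | $-48$ | $(22+48\gamma,\,0)$ | $-1-3\gamma$ |
| $v'_k$ | $(1,1)$ | $0$ | $(3,-1)$ | $0$ |
| $v''_k$ | $(1,-1)$ | $0$ | $(3,1)$ | $0$ |

For the pairs joining $v_{k-1}$ to $v_k,v'_k,v''_k$, the numerators of the flat strain are $4,2,2$. For $(v_k,v'_k)$, $(v_k,v''_k)$ and $(v'_k,v''_k)$, they are $-10,-10,-4$. In each case the denominator is the absolute value of the numerator, as required.

Now take an old node other than $v_{k-1}$, with data $(Y,Z,P,Q)$ before (6). Its flat strains with $v_k$, $v'_k$ and $v''_k$ are, respectively,

$$1-\frac{\eta Z}4+O(\eta^2),\qquad 1-\frac{\eta^2(Y_1+Y_2)}2+O(\eta^3),\qquad 1-\frac{\eta^2(Y_1-Y_2)}2+O(\eta^3).$$

By (d) for the old chain, all three lie in $(-1,1)$ for small $\eta$. This proves (b).

Properties (a) and (c) follow from the table. The old values of $y$ and $z$ tend to zero with $\eta$, which gives (d) and the first part of (e). For $k\ge2$, the three points in the second part of (e) are $(0,2\eta^3)$, $(0,0)$ and $(-2,0)$. □

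### 5.3 Optimal mechanisms

We attach the chain to a common apex. The resulting graph is a chain of complete graphs on five nodes, each with two hinge edges deleted. Such graphs transmit a change of distance through a flexible structure, as in the rings of Tay (1993) and Cheng et al. (2013). Lemma 6 supplies a geometry that makes this graph optimal.

**Theorem 4** *For every integer $\mu\ge1$, there are a fully connected spatial ground structure with $3\mu+13$ nodes, a load applied at no more than two nodes, and a nonempty open set of nominal locations with the following property. For every $\tilde x$ in that set, every $A$ and all sufficiently small $r\ge0$, (RTO) is feasible, and every optimal truss has exactly $\mu$ independent mechanisms at every point of $\mathcal X_r$. These mechanisms extend to finite motions.*

*Proof* Take the chain of Lemma 6 with $k=\mu+2$. Translate it so that $y$ and $z$ vanish at $v_0$. Replacing $(z,q)$ by $(z/\beta,\beta q)$ for small $\beta>0$, we may assume that $q>-1$ everywhere. Put $\hat q=1+q$.

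Add a node $o$. Let $\mathcal H_j$ consist of the six pairs in $\mathcal T_j$ together with $(o,v'_j)$ and $(o,v''_j)$, and put $\mathcal H=\bigcup_j\mathcal H_j$. Supports will be introduced in Step 3.

*Step 1: Strains in space.* For small $\delta>0$, set

$$x_v=(y_v,\delta z_v),\quad u_v=(p_v,\hat q_v/\delta),\qquad x_o=(0,0,-1/\delta),\quad u_o=0.$$

The strains of a pair $i$ in the chain and of a pair $(o,v)$ are, respectively,

$$\frac{\Delta_iy\cdot\Delta_ip+\Delta_iz\,\Delta_i\hat q}{\|\Delta_iy\|^2+\delta^2(\Delta_iz)^2},\qquad 
\frac{\delta^2y_v\cdot p_v+(1+\delta^2z_v)\hat q_v}{\delta^2\|y_v\|^2+(1+\delta^2z_v)^2}.\tag{7}$$

These are linear forms in $(p,\hat q)$ whose coefficients are continuous at $\delta=0$. There they reduce to $\varepsilon_i$ and $\hat q_v$. By (b) and (c), these values are $\pm1$ on $\mathcal H$ and lie in $(-1,1)$ on all other pairs.

We claim that the forms belonging to $\mathcal H$ are independent at $\delta=0$. Take a nontrivial vanishing combination, and let $j$ be the largest index for which $\mathcal H_j$ has a nonzero coefficient. Write the coefficients of the six pairs in $\mathcal T_j$ as $\omega_i\|\Delta_iy\|^2$.

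The variables $p$ at $v_j,v'_j,v''_j$ give planar equilibrium of $\omega$ at those nodes. At each of them, three pairwise nonparallel segments meet, so one force density determines all six. By (a), $\omega$ is a multiple of the vector with entries $3$ on the pairs containing $v_{j-1}$ and $-1$ on the others. The coefficient of $\hat q_{v_j}$ is the same multiple of

$$z_{v_j}+z_{v'_j}+z_{v''_j}-3z_{v_{j-1}}\neq0.$$

Hence $\omega=0$. The variables $\hat q_{v'_j}$ and $\hat q_{v''_j}$ then show that the remaining two coefficients vanish. This contradiction proves the claim.

For small $\delta$, a small correction of $(p,\hat q)$ therefore makes the strains on $\mathcal H$ exactly equal to their limiting values $\pm1$. All other strains remain in $(-1,1)$.

*Step 2: Equilibrium.* An affine dependence $\lambda$ of the five points of $\mathcal T_j\cup\{o\}$ satisfies

$$\lambda_o+\sum_{v\in\mathcal T_j}\lambda_v=0,\qquad\sum_{v\in\mathcal T_j}\lambda_vy_v=0,\qquad\lambda_o=\delta^2\sum_{v\in\mathcal T_j}\lambda_vz_v.$$

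Normalize $\lambda_{v_{j-1}}=-3$. By (a), the system for the other four entries is nonsingular for small $\delta$. The three other entries on $\mathcal T_j$ tend to one, and $\lambda_o$ has sign $-\sigma_j$. All five entries are nonzero, so no four of the points are coplanar.

For an arbitrary displacement $U$, write $e_i=\Delta_ix\cdot\Delta_iU$. Lemma 8 gives $\sum(-\sigma_j\lambda_v\lambda_{v'})\,e_{(v,v')}=0$, summed over the ten pairs. The coefficient of $(o,v_{j-1})$ is negative, and that of $(o,v_j)$ is positive. Each pair in $\mathcal H_j$ has a coefficient with the sign of its strain in Step 1.

Solve for $e_{(o,v_{j-1})}$ and substitute successively for $j=1,\dots,k$. We obtain

$$e_{(o,v_0)}-\alpha\,e_{(o,v_k)}=\sum_{i\in\mathcal H}\omega_ie_i\qquad\text{for all }U,\tag{8}$$

where $\alpha>0$ and each $\omega_i\neq0$ has the sign of the strain of $u$. The same identity holds at nearby locations, with nearby coefficients.

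By (e), we can fix $\delta$ so small that $o,v_{k-2},v_{k-1},v_k$ are not coplanar. We may also assume that $|x_{v,3}|$ is largest only at $o$. Again by (e), $|x_{v,1}|$ is largest only at $v_k$.

*Step 3: Supports.* Make $v_0$, which is at the origin, a support. For large $\Theta$, define on the chain and at $o$

$$u_v^*=u_v-u_{v_0}+\Theta\,(x_{v,3},\,0,\,-x_{v,1}).$$

This field vanishes at $v_0$. It has the same strains as $u$, because the two differ by a rigid motion.

Consider a further support at $-\Theta\tau n$, where $n$ is a unit vector and $\tau>0$. As $\Theta\to\infty$, the strain of $u^*$ between this support and node $v$ tends to

$$\frac{n_1x_{v,3}-n_3x_{v,1}}{\tau},\tag{9}$$

uniformly for $\tau$ in compact subsets of $(0,\infty)$. For $n$ near $(1,0,0)$, the absolute value of the numerator is largest only at $o$. For $n$ near $(0,0,1)$, it is largest only at $v_k$.

In either case, take a small interval of $\tau$ around that largest value. For large $\Theta$, the intermediate value theorem gives a $\tau$ in this interval for which the strain to the distinguished node is exactly $\pm1$. The strains to all other nodes lie in $(-1,1)$.

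Choose three independent vectors $n$ of the first kind. Choose two of the second kind that form a basis together with $x_{v_k}-x_o$. For large $\Theta$, we obtain five new supports, with three members of strain $\pm1$ at $o$ and two at $v_k$. Call these members *anchors*. Their directions tend to the chosen vectors, so they have the same independence properties.

Let $\mathcal G$ consist of $\mathcal H$ and the anchors, and let $\tilde x$ be the resulting location of the $3k+7=3\mu+13$ nodes. Pairs of supports have zero strain. Thus $u^*$ has strain $\pm1$ on $\mathcal G$ and strain in $(-1,1)$ on every other pair.

*Step 4: The load.* Take $\omega_i$ from (8) on $\mathcal H$, and let $\omega_i$ equal the strain of $u^*$ on each anchor. Put

$$f=\sum_{i\in\mathcal G}\omega_ib_i(\tilde x).$$

Then $f\cdot u^*>0$, and (8) shows that $f$ acts only at $o$ and $v_k$.

Let $U$ be a mechanism of $\mathcal G$ at any location near $\tilde x$. The three anchors at $o$ give $U_o=0$. Since $U_{v_0}=0$, identity (8) gives $e_{(o,v_k)}=0$. Together with the other two anchors, this implies $U_{v_k}=0$. Thus $f$ is orthogonal to every mechanism, and $\mathcal G$ carries $f$ at all nearby locations.

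*Step 5: Independence.* Omit the two anchors at $v_k$ for the moment. Starting from the supports, attach $o$ by its three anchors. Then, for $j=1,\dots,k$, attach

- $v'_j$ to $o$ and $v_{j-1}$;
- $v''_j$ to $o$, $v_{j-1}$ and $v'_j$;
- $v_j$ to $v_{j-1}$, $v'_j$ and $v''_j$.

By Step 2, the members added at each node have independent directions. Hence all the corresponding vectors $b_i(\tilde x)$ are independent.

For $j=k-2$ and $j=k-1$, this truss has a mechanism that rotates all nodes of index greater than $j$ about the line through $o$ and $v_j$. Since $o,v_{k-2},v_{k-1},v_k$ are not coplanar, the two velocities of $v_k$ span the plane orthogonal to $x_{v_k}-x_o$. The omitted anchors define independent linear forms on that plane. Adding them therefore preserves independence.

Lemma 5 now applies, and every optimal truss has member set $\mathcal G$. This truss has $3k+1$ free nodes and $8k+5$ independent members. At all locations near $\tilde x$, its space of mechanisms therefore has dimension

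$$3(3k+1)-(8k+5)=k-2=\mu.$$

By independence and the implicit function theorem, the nearby locations with the same supports and member lengths form a $\mu$-dimensional manifold. Its tangent space is the space of mechanisms, so the mechanisms are finite. □

*Remark 4* The smallest case has 16 nodes, and its optimal truss has 29 members for 30 degrees of freedom. The loaded nodes stay at rest during the motion, in agreement with Theorem 1. For $A=I$ and all small $r>0$, (ARTO) cannot return the optimal topology of (RTO), because its solution is stable.

## 6 Conclusions

We have examined whether exact robustness to errors in node locations makes an optimal truss stable. When all nodes are uncertain, robustness immobilizes the loaded nodes (Theorem 1). In the plane, an optimal truss is stable at every regular location in the uncertainty set (Theorem 2). At special planar locations, robustness is possible without stability, and recognizing it is coNP-hard (Theorem 3). In space, optimal mechanisms persist under perturbation of the nominal geometry, even when every member is available (Theorem 4). The stability of the spatial trusses produced by (ARTO) is thus an additional property supplied by that approximation.

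The ground structures in Section 4 are themselves unstable at the nominal location. We have not determined whether an optimal solution on a fully connected planar ground structure, with all nodes uncertain, can be unstable at a nominal location that is not regular. We also do not know whether the exponent $2k$ in Theorem 1 is best possible.

## Appendix Technical lemmas

Both lemmas are standard, and short proofs are included for completeness.

**Lemma 7** *The compliance has the following properties.*

*(i) With the minimum over the empty set taken as $+\infty$,*

$$\pi(a;x,g)=\min\Bigl\{\sum_{i\in\mathcal E(a)}\frac{l_i(x)^3\omega_i^2}{Ea_i}:\ \sum_{i\in\mathcal E(a)}\omega_ib_i(x)=g\Bigr\}.$$

*In particular, $\pi(a;x,\cdot)^{1/2}$ is a norm on the space of carried loads, and $\pi(ta;x,g)=\pi(a;x,g)/t$ for $t>0$.*

*(ii) The function $\pi(a;x)$ is lower semicontinuous in $(a,x)$, and $\varphi_r$ is lower semicontinuous in $a$.*

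*Proof* Write $K=BB^\top$, where $B$ has columns $(Ea_i/l_i^3)^{1/2}b_i$ for $i\in\mathcal E(a)$. If $g\notin\operatorname{range}B$, the expression in (1) is unbounded on $\ker B^\top$. Otherwise, let $s$ be the solution of $Bs=g$ of least norm. Then $s\in\operatorname{range}B^\top$, and

$$2g\cdot u-u\cdot Ku=\|s\|^2-\|s-B^\top u\|^2.$$

This proves (i). Both functions in (ii) are suprema of continuous functions. □

The next identity underlies the classical self-stress associated with an affine dependence; see, e.g., Bolker and Roth (1980).

**Lemma 8** *If $\sum_v\lambda_v=0$, then*

$$\sum_{\{v,v'\}}\lambda_v\lambda_{v'}(x_v-x_{v'})\cdot(u_v-u_{v'})=-\Bigl(\sum_v\lambda_vx_v\Bigr)\cdot\Bigl(\sum_v\lambda_vu_v\Bigr).$$

*Proof* Write the left side as half the sum over all ordered pairs and expand. The terms in $x_v\cdot u_v$ and $x_{v'}\cdot u_{v'}$ sum to zero, and the mixed terms give the right side. □

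## References

Ben-Tal A, Nemirovski A (1997) Robust truss topology design via semidefinite programming. SIAM J Optim 7:991–1016

Bolker ED, Roth B (1980) When is a bipartite graph a rigid framework? Pacific J Math 90:27–44

Cheng J, Sitharam M, Streinu I (2013) Nucleation-free 3D rigidity. arXiv:1311.4859

Connelly R (2005) Generic global rigidity. Discrete Comput Geom 33:549–563

Guest JK, Igusa T (2008) Structural optimization under uncertain loads and nodal locations. Comput Methods Appl Mech Eng 198:116–124

Hashimoto D, Kanno Y (2015) A semidefinite programming approach to robust truss topology optimization under uncertainty in locations of nodes. Struct Multidiscip Optim 51:439–461

Izmestiev I (2009) Projective background of the infinitesimal rigidity of frameworks. Geom Dedicata 140:183–203

Jalalpour M, Igusa T, Guest JK (2011) Optimal design of trusses with geometric imperfections: accounting for global instability. Int J Solids Struct 48:3011–3019

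Kanno Y (2018) Robust truss topology optimization via semidefinite programming with complementarity constraints: a difference-of-convex programming approach. Comput Optim Appl 71:403–433

Karp RM (1972) Reducibility among combinatorial problems. In: Miller RE, Thatcher JW (eds) Complexity of computer computations. Plenum, New York, pp 85–103

Laman G (1970) On graphs and rigidity of plane skeletal structures. J Eng Math 4:331–340

Michell AGM (1904) The limits of economy of material in frame-structures. Philos Mag 8:589–597

Millar C, Schulze B, Theran L (2025) Equilibrium stresses in frameworks via symmetric averaging. arXiv:2502.15410

Poljak S, Rohn J (1993) Checking robust nonsingularity is NP-hard. Math Control Signals Syst 6:1–9

Saxe JB (1979) Embeddability of weighted graphs in k-space is strongly NP-hard. In: Proceedings of the 17th Allerton Conference on Communication, Control and Computing, pp 480–489

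Tay T-S (1993) On generically dependent bar frameworks in space. Struct Topol 20:27–48

Whiteley W (1996) Some matroids from discrete applied geometry. Contemp Math 197:171–311

Yonekura K, Kanno Y (2010) Global optimization of robust truss topology via mixed integer semidefinite programming. Optim Eng 11:355–379
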